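# Tight Bounds for Complete Linkage on Uniformly Random Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete linkage builds a hierarchical clustering by repeatedly merging the two clusters whose union has least diameter. Its known lower bounds use carefully designed inputs, and the strongest, the $\Omega(k)$ bound of Arutyunova, Großwendt, Röglin, Schmidt and Wargalla, uses a graph metric. We show that its approximation ratio is unbounded even on uniformly random points. For $n$ independent uniform points in $[0,1]^d$, the $k$-clustering of complete linkage is with high probability worse than the optimum by the factor
$$\left(\tfrac12+o(1)\right)\sqrt{\log_2(n/k)},$$
provided that $d\to\infty$, $n\ge 2^{d^2}$, $n/k\to\infty$ and $\log_2(n/k)\le d^{1/20}-3$. The approximation factor on random inputs is therefore at least polynomial in $d$. We also show that on worst-case Euclidean inputs the ratio gets arbitrarily close to $k$.

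**Keywords and phrases** Hierarchical Clustering, Complete Linkage, Average-Case Analysis, Poisson Process, Stable Matching

## 1 Introduction

In the *$k$-diameter* problem, $n$ points have to be split into $k$ clusters so that the largest distance inside a cluster is as small as possible. *Complete linkage* treats all values of $k$ at once. It starts from singletons and keeps merging the pair of clusters whose union has least diameter. The *approximation factor* of the resulting hierarchy is the largest ratio, over all $k$, between the cost of its $k$-clustering and the optimum.

Arutyunova et al. [2] proved that this ratio can be $\Omega(k)$ in general metric spaces, which is as bad as the worst case of single linkage. In their instance all clusters double in size in lockstep, and every doubling stretches them a little. The instance is delicate, so two explanations for the good reputation of complete linkage remain. Perhaps this behavior needs a non-Euclidean metric, or perhaps it needs an adversary. We rule out both. In high dimension, the same doubling and stretching arises by itself on uniformly random points.

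**Related work.** Every input has a hierarchical clustering with factor 8, and one can be found efficiently [4, 8]. For complete linkage in general metrics, Dasgupta and Long [8] gave the lower bound $\Omega(\log k)$. Arutyunova et al. [2] raised it to $\Omega(k)$ and proved the upper bound $O(k^2)$, which their journal version improves to $O(k^{1.59})$. Dasgupta and Laber [7] obtained $O(k^{1.30})$.

In $\mathbb R^d$ with $d$ fixed, Ackermann et al. [1] proved the bound $O(\log k)$, and Großwendt and Röglin [11] improved it to a constant that is doubly exponential in $d$. The best published Euclidean lower bound that we know is $\Omega(\sqrt{\log k})$, on a constructed instance that gives $\Omega(\sqrt{\log d})$ in terms of the dimension [1].

On random inputs, linkage methods have been studied in planted models [5, 10]. Khaniha and Baccelli [15] study the structure of a different hierarchical algorithm on Poisson processes. The earliest merges of complete linkage resemble the stable matching of a Poisson process [14], whose high-dimensional limit was analyzed by Holroyd, Martin and Peres [13]. We know of no earlier superconstant lower bound for complete linkage on uniformly random points.

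**Our Results.** We consider the diameter objective in Euclidean space.

- On uniformly random points, in the range stated in the abstract, the ratio is $(\frac12+o(1))\sqrt{\log_2(n/k)}$ with high probability (Theorem 5). Hence the constant of [11] is at least $(\frac12-o(1))d^{1/40}$ even for random inputs. The loss is not caused by a few exceptional clusters: at the levels we analyze, almost all clusters have nearly the maximum diameter.
- For every $k$ there are Euclidean inputs with ratio arbitrarily close to $k$, under every tie-breaking rule (Theorem 2).

The first result is asymptotic and concerns large $k$. We have not optimized the exponent $1/20$, and we do not know whether the formula persists up to $\log(n/k)\approx d$.

**Techniques.** Scale the random points so that nearest neighbors are at distance about 1. In high dimension this distance hardly changes when the density drops by a factor $2^j$ with $j\ll d$. Suppose that the clusters of size $2^j$ were placed and rotated independently, each with squared radius $\rho_j$. They would pair up at center distance 1, along directions orthogonal to both partners. The merge would have squared cost $2\rho_j+1$, and $\rho_{j+1}=\rho_j+\frac14$. So the diameter would grow like $\sqrt{j/2}$, while the optimum stays near $\sqrt2$.

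The difficulty is to justify the independence. Already the second round depends on exponentially many nearby points, so the local tree approximation of [13] does not apply directly. A union bound over possible clusters loses a factor exponential in the cluster size.

We instead study the measure of all clusters that *could be inserted* into the point set and would then be built by the algorithm. This is the conditional intensity from the theory of Gibbs processes [17]. A round of merges can more than square a bound on its density. But its mean is at most 1, and a variance estimate in the style of Efron and Stein [9] lets us cut the bound back to 2 after every round, at exponentially small loss. We carry this out for an auxiliary process that merges in rounds, and then show that complete linkage follows this process almost everywhere.

## 2 Preliminaries

The cost of a cluster is its diameter, and the cost of a clustering is the largest cost of its clusters. For an input $P$, let $\mathscr O_k$ be an optimal $k$-clustering and $\mathscr C_k$ the $k$-clustering of complete linkage. Put
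$$h(A,B)=\max_{a\in A,\,b\in B}|a-b|^2 .$$
Merge costs never decrease, so $\operatorname{cost}(A\cup B)^2=h(A,B)$ for any two current clusters (see [7]). Thus complete linkage always merges a pair that minimizes $h$.

For a finite set $A$, let $\mu_A$ be its centroid, and let $z_A$ and $\rho_A$ be the center and the *squared* radius of its smallest enclosing ball. The point $z_A$ is a convex combination of points of $A$ on the boundary of this ball. Averaging with these weights gives the first of the following inequalities, and applying it twice gives the second:
$$\max_{a\in A}|a-y|^2\ge\rho_A+|y-z_A|^2, \tag{1}$$
$$h(A,B)\ge\rho_A+\rho_B+|z_A-z_B|^2. \tag{2}$$

We normalize volume so that a ball of radius $s$ in $\mathbb R^d$ has volume $s^d$. Integrals, norms of functions and convolutions refer to this measure. A *random instance* $P$ consists of $n$ independent uniform points in a cube $K$ of volume $n$. This scaling does not affect ratios. With $\log=\log_2$, we assume
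$$d\to\infty,\qquad n\ge2^{d^2},\qquad n/k\to\infty,\qquad \log(n/k)\le d^{1/20}-3, \tag{3}$$
and put $J=\lfloor d^{1/20}\rfloor$. *With high probability* means with probability tending to 1. A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $e^{-cd}$ for an absolute constant $c>0$ and all large $d$.

The side length of $K$ is at least $2^d/\sqrt d$, so a negligible fraction of $K$ lies within distance $J$ of its boundary. We also use the standard bound $\Pr(\langle u,e\rangle>s)\le e^{-s^2d/2}$ for a uniformly random unit vector $u$ and a fixed unit vector $e$.

## 3 Optimal Clusterings of Random Points

In the range (3) the optimum is essentially independent of $k$. A ball of radius $1+o(1)$ already contains many more than $n/k$ points, and they lie in nearly orthogonal directions from its center. The proof is in Appendix A.

▶ **Theorem 1.** *Under (3), a random instance satisfies $\operatorname{cost}(\mathscr O_k)=\sqrt2+o(1)$ with high probability.*

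## 4 A Lower Bound for Complete Linkage in Euclidean Space

▶ **Theorem 2.** *For every $k$ and $\gamma>0$ there is a finite Euclidean point set on which $\operatorname{cost}(\mathscr C_k)\ge(k-\gamma)\operatorname{cost}(\mathscr O_k)$, however ties are broken.*

We use the recursive trees of [2], but with shrinking shifts. Let $\ell_0=0$, $\ell_j=\sqrt{j-1/2}$ and $\delta_j=\ell_j-\ell_{j-1}$. The $\delta_j$ decrease, and $\delta_j^2\le\frac13$ for $j\ge2$.

Every vertex $x$ has a position $\phi(x)\in\mathbb R$. A *0-tree* is a single vertex. A *$j$-tree* consists of two $(j-1)$-trees, called *siblings*, the second shifted by $\delta_j$ against the first. One new edge joins the left end of the first to the right end of the second. These two vertices are the ends of the $j$-tree, and their positions differ by $\ell_j$. The offsets of the vertices from the left end are the subset sums of $\delta_1,\dots,\delta_j$.

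Take $k$ disjoint $m$-trees with left ends at position 0. Let $\operatorname{hop}(x,y)\le\infty$ be the distance in this forest. Root each tree and take orthonormal vectors $e_x$. Put $v_x=e_x$ for a root and $v_x=\frac12v_{\mathrm{parent}(x)}+\frac{\sqrt3}2e_x$ otherwise. Then $\langle v_x,v_y\rangle=2^{-\operatorname{hop}(x,y)}$, which is Haagerup's kernel [12]. Place $x$ at the point $(\phi(x),\frac2{\sqrt3}v_x)$, so that
$$|x-y|^2=(\phi(x)-\phi(y))^2+\tfrac83\left(1-2^{-\operatorname{hop}(x,y)}\right).$$
The second term is $\frac43$, $2$ and $\frac73$ for one, two and three hops. Let $c_j=\ell_j^2+\frac43$.

▶ **Lemma 3.** *Sibling $(j-1)$-trees $A,B$ satisfy $h(A,B)=c_j$.*

**Proof.** The case $j=1$ is immediate. Let $j\ge2$, let $B$ be the shifted sibling, and take $x\in A$, $y\in B$. The offset of $x$ from the left end of $A$ and that of $y$ from the right end of $B$ together consist of $s\ge 0$ terms from $\delta_1,\dots,\delta_{j-1}$. Subtracting them from $\ell_j$ gives $\phi(y)-\phi(x)$.

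If $s=0$, then $|x-y|^2=c_j$.

If $s=1$, say $x$ has offset $\delta_i$. Then $x$ and the left end of $A$ are both within one hop of the right end of their common $i$-tree. So $\operatorname{hop}(x,y)\le3$ and $|x-y|^2\le\ell_{j-1}^2+\frac73=c_j$.

If $s\ge2$, then $\delta_j-\ell_{j-1}\le\phi(y)-\phi(x)\le\ell_{j-1}-\delta_j$. Since $(\ell_{j-1}-\delta_j)^2=\ell_j^2-2+2\delta_j^2\le\ell_j^2-\frac43$, again $|x-y|^2\le c_j$. ◀

▶ **Lemma 4.** *Distinct $(j-1)$-trees $A,B$ that are not siblings satisfy $h(A,B)>c_j$.*

**Proof.** If an edge joins $A$ and $B$, it joins the ends of an $i$-tree with $i>j$, so $h(A,B)\ge c_i$. Assume there is no such edge. For $j=1$ we get $h(A,B)\ge2>c_1$.

For $j\ge2$, let $a,b$ be the left ends and $a',b'$ the right ends, with $\phi(b)\ge\phi(a)$. Every edge joins a left vertex of a 1-tree to a right vertex of a 1-tree. So $\operatorname{hop}(a,b')$ is odd or infinite, hence at least 3, and $|a-b'|^2\ge\ell_{j-1}^2+\frac73=c_j$.

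By symmetry, $h(A,B)=c_j$ would force $\phi(a)=\phi(b)$ and $\operatorname{hop}(a,b')=\operatorname{hop}(b,a')=3$. As $aa'$ and $bb'$ are edges of a forest, either $a,b$ or $a',b'$ would have a common neighbor. But the edges at a vertex span different lengths $\ell_i$, so its neighbors have different positions. ◀

**Proof of Theorem 2.** Suppose all current clusters are $(j-1)$-trees or $j$-trees. A pair of sibling $(j-1)$-trees has $h=c_j$. Every other pair contains two non-sibling $(j-1)$-trees, one in each cluster, and has $h>c_j$. So complete linkage builds the trees level by level, and $\operatorname{cost}(\mathscr C_k)\ge\ell_m$. Cutting $[0,\ell_m]$ into $k$ equal intervals gives $\operatorname{cost}(\mathscr O_k)^2\le\ell_m^2/k^2+\frac83$. Let $m\to\infty$. ◀

## 5 Complete Linkage on Random Points

▶ **Theorem 5.** *Under (3), a random instance satisfies $\operatorname{cost}(\mathscr C_k)^2=\frac12\log(n/k)+O(1)$ with high probability. Hence, with high probability,*
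$$\operatorname{cost}(\mathscr C_k)=\left(\tfrac12+o(1)\right)\sqrt{\log(n/k)}\cdot\operatorname{cost}(\mathscr O_k).$$

Throughout the proof $d$ is large. We use the parameters
$$\xi=J^{-8},\quad \varepsilon=J^{-13/2},\quad \theta=2J\sqrt\varepsilon,\quad r=1+15\sqrt\theta,\quad D=r^d,\quad M=e^{10\xi d},$$
and an integer multiple $T$ of $1/\xi$ in $[e^{\varepsilon d},2e^{\varepsilon d}]$. They satisfy $\varepsilon^2\le\xi\le\varepsilon\le\theta$ and
$$J\theta=o(\sqrt\theta),\qquad d^J=M^{o(1)},\qquad M^J=e^{o(\varepsilon d)},\qquad (DT)^J=e^{o(d)}. \tag{4}$$

### 5.1 Merging in Rounds

▶ **Definition 6.** *Let $A,B$ be finite sets and $v=z_B-z_A$. The pair is*

- adjacent *if $h(A,B)\le1+\varepsilon+2\min(\rho_A,\rho_B)$;*
- $\gamma$-orthogonal *if for all $a\in A$, $b\in B$ the three pairwise inner products of $a-z_A$, $b-z_B$ and $v$ have absolute value at most $\gamma$;*
- regular *if it is adjacent and $\theta$-orthogonal, and $|v|^2\ge1-\varepsilon$.*

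By (2), an adjacent pair has $|v|^2+|\rho_A-\rho_B|\le1+\varepsilon$. Expanding $|a-b|^2$ shows that a $\gamma$-orthogonal pair has
$$h(A,B)\le\rho_A+\rho_B+|v|^2+6\gamma. \tag{5}$$

A *configuration* $\Sigma$ is a locally finite subset of $\mathbb R^d$ in which every pair of points carries $J$ marks from $[0,1]$, one per round. Let $\Pi$ be a Poisson process of intensity 1 with independent uniform marks. Almost surely all distances and all marks are distinct. We write $\Pi-A$ for deleting a finite set $A$, and $\Pi+A$ for inserting it with fresh marks on the pairs between $A$ and $\Pi$.

The *round process* on $\Sigma$ starts with the family $\mathscr X_0$ of singletons. In round $j=0,\dots,J-1$, the *edges* are the adjacent pairs in $\mathscr X_j$. An edge $AB$ lies in *slot* $\lfloor Th(A,B)\rfloor$ and inherits the round-$j$ mark of the pair of points attaining $h(A,B)$. Order the edges by slot, and within a slot by mark. Take the greedy matching for this order. The unions of the matched pairs that are regular form $\mathscr X_{j+1}$. Everything else is discarded.

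The greedy matching is the unique *stable* matching: every other edge shares an end with an earlier matching edge. Appendix B shows that it is well defined on $\Pi$.

The letter $t$ always denotes a nonnegative multiple of $1/T$. At *stage* $(j,t)$, the edges of round $j$ with $h<t$ have been processed, and $\mathscr X_{j,t}$ consists of the members of $\mathscr X_j$ that are still unmatched. Thus $\mathscr X_{j,0}=\mathscr X_j$. These families refer to $\Pi$ unless another configuration is named. A *$j$-block* is a member of some $\mathscr X_j(\Sigma)$, together with its internal marks. For $j\ge1$ it is the union of two *halves*.

▶ **Lemma 7.** *Every $j$-block $C$ satisfies $|\rho_C-j/4|\le2j\theta$ and $|\mu_C-z_C|\le7\sqrt\theta$. If $j\ge1$, the convex hull of either half has distance at least $\frac13$ from $z_C$.*

**Proof.** The case $j=0$ is trivial. Let $C$ have halves $A,B$ for which the claim holds. Put $c=(z_A+z_B)/2$ and $s=(\rho_A+\rho_B)/2+|v|^2/4$. Averaging (1) for $A$ and $B$ at $y=z_C$ gives $\rho_C\ge s$.

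Regularity gives $|\rho_A-\rho_B|\le2\varepsilon$. So every $a\in A$ has
$$|a-c|^2\le\rho_A+\theta+|v|^2/4\le s+\varepsilon+\theta,$$
and the same bound holds on $B$. Hence $s\le\rho_C\le s+\varepsilon+\theta$, which yields the first claim. By (1) we also get $|c-z_C|^2\le2\theta$.

Next, $\mu_C-c$ is the average of $\mu_A-z_A$ and $\mu_B-z_B$, whose inner product is at most $\theta$. So $|\mu_C-c|^2\le(49+49+2)\theta/4=25\theta$, which yields the second claim. Finally, by $\theta$-orthogonality the convex hull of either half has distance at least $|v|/2-\theta/|v|$ from $c$. ◀

Put $\tau_0=0$ and $\tau_{j+1}=1+j/2+5J\theta$. Call two $j$-blocks *close* if $|\mu_A-\mu_B|\le r$. Lemma 7, (2) and (4) show for $j$-blocks that
$$A,B\text{ adjacent}\ \Longrightarrow\ h(A,B)\le\tau_{j+1}\ \Longrightarrow\ A,B\text{ close}. \tag{6}$$
If two blocks with $|v|\le2$ are rotated about their centers independently and uniformly, a union bound gives
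$$\Pr(\text{the pair is not }\gamma\text{-orthogonal})\le6\cdot4^Je^{-\gamma^2d/(2J^2)}. \tag{7}$$

The process interacts simply with insertions and deletions. Partition a configuration into finitely many parts and run the process on each part separately. Two parts *conflict* if, in some round, their runs contain adjacent blocks $A$ and $B$, neither of which is matched by an edge that precedes $AB$.

▶ **Lemma 8.** *Up to any stage the following are equivalent: (i) no two parts conflict; (ii) the joint run is the union of the separate runs; (iii) the joint run never matches blocks from different parts.*

**Proof.** Use induction over the rounds. Under (i), the union of the separate matchings is stable, which gives (ii). Clearly (ii) implies (iii). Under (iii), the restriction of the joint matching to each part is stable, which gives (ii). Stability at the edges between parts then gives (i). ◀

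In particular, a block is rebuilt by the run on its own points, so it determines its halves. Moreover,
$$A\in\mathscr X_{j,t}(\Sigma)\ \Longrightarrow\ \mathscr X_{j,t}(\Sigma-A)=\mathscr X_{j,t}(\Sigma)\setminus\{A\}. \tag{8}$$

The purpose of the marks is to limit the influence of a few points. Fix a cube $Q$ of volume 1. A $j$-block from $\mathscr X_j(\Pi)\cup\mathscr X_j(\Pi\setminus Q)$ is *affected* unless it occurs in both runs and has the same partner, or no partner, in both. We prove the following in Appendix B.

▶ **Lemma 9.** *Let $L$ be the maximum over $j<J$ of the number of affected $j$-blocks. Then $\mathrm E L^2\le e^{o(d)}$.*

### 5.2 Blocks Are Almost Independent

On marked sets of $m$ points, let $dA$ be the product of $dx_1\cdots dx_m/m!$ and the uniform law of the marks. The Mecke equation, in the edge-marked form of [16, Eq. (4.3)], states that for $F\ge0$
$$\mathrm E\sum_{A\subset\Pi,\,|A|=m}F(A,\Pi)=\int\mathrm E F(A,\Pi+A)\,dA.$$
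From now on such integrals range over blocks. The *insertion weight* of a $j$-block is
$$w_{j,t}(A)=w_{j,t}(A,\Pi)=\Pr\big(A\in\mathscr X_{j,t}(\Pi+A)\mid\Pi\big),\qquad w_j=w_{j,0}.$$
The Mecke equation gives
$$\mathrm E\sum_{A\in\mathscr X_{j,t}}F(A,\Pi-A)=\mathrm E\int F(A,\Pi)\,w_{j,t}(A)\,dA. \tag{9}$$

A function is *invariant* if it is unchanged when all its arguments are translated together. For sums and integrals of invariant functions, $\overline{\mathrm E}$ denotes expectation per unit volume: one of the blocks is required to have its centroid in $Q$. By stationarity it does not matter which. The *intensity* of a family of blocks is its expected size per unit volume.

For a function $u$ on blocks, let $[u](y)$ be the density of the centroid under $u(A)\,dA$. It is obtained by integrating $u$ over the blocks with centroid $y$. By (9), $\mathrm E[w_{j,t}](y)$ is the intensity of $\mathscr X_{j,t}$, which is at most 1.

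#### Part 1: Two analytic tools

Let $\beta_s$ be the uniform probability density on the ball of radius $s$ around 0.

▶ **Lemma 10.** *If $0\le g\le8$ and $s\ge\frac12$, then $\|g*\beta_s\|_2^2\le e^{-d/100}(1+\|g\|_1)^2$.*

**Proof.** The Gaussian with covariance $(s^2/d)I$ has density
$$\gamma_s(x)=\frac{(d/2)^{d/2}}{\Gamma(d/2+1)}\,s^{-d}e^{-d|x|^2/(2s^2)}.$$
Stirling's formula gives $\beta_s\le2\sqrt d\,\gamma_s$ and $\|\gamma_{4s}\|_\infty\le(\sqrt e/2)^d\le e^{-0.19d}$. Since $\hat\gamma_{4s}=\hat\gamma_s^{16}$, Plancherel's identity and Hölder's inequality give
$$\|g*\gamma_s\|_2^2\le\big(\|g\|_2^2\big)^{15/16}\big(\|g*\gamma_{4s}\|_2^2\big)^{1/16}\le(8\|g\|_1)^{15/16}\big(\|g\|_1^2e^{-0.19d}\big)^{1/16}.$$
The claim follows because $0.19/16>1/100$. ◀

Tile space with translates $Q_1,Q_2,\dots$ of $Q$. Let $\mathrm E_i$ be expectation given the points in $Q_1\cup\dots\cup Q_i$ and the marks among them, and let $\partial_i=\mathrm E_i-\mathrm E_{i-1}$. Write $\Delta X=X(\Pi)-X(\Pi\setminus Q)$, and define $\Delta_i$ likewise with $Q_i$.

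Independence gives $\partial_iX=\partial_i\Delta_iX$, so $|\partial_iX|\le\mathrm E_i|\Delta_iX|+\mathrm E_{i-1}|\Delta_iX|$. For an invariant function $u(A,\Pi)$, Jensen's inequality and stationarity therefore give
$$\sum_i\mathrm E\int_Q\big([|\partial_iu|]*\beta\big)^2\le4\,\mathrm E\big\|[|\Delta u|]*\beta\big\|_2^2. \tag{10}$$
Here $\beta$ is any probability measure, possibly the point mass at 0.

#### Part 2: Truncating the insertion weights

▶ **Lemma 11.** *For all $j<J$ and $t$ there is an invariant function $0\le\tilde w_{j,t}\le w_{j,t}$ such that*

1. $[\tilde w_{j,t}]\le2$,
2. $\mathrm E\big\|[|\Delta\tilde w_{j,t}|]\big\|_1^2\le e^{o(d)}$,
3. $\overline{\mathrm E}\int(w_{j,t}-\tilde w_{j,t})\,dA$ *is negligible.*

**Proof.** By Lemma 8, an insertion weight is the probability of having no conflict with $\Pi$. Conflicts in different rounds, or of different halves, depend on different fresh marks. So for a $j$-block $A$, and for a $(j+1)$-block $C$ with halves $A,B$,
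$$w_{j,t}(A)=w_j(A)\sigma_t(A),\qquad w_{j+1}(C)=w_j(A)w_j(B)\sigma(C).$$
Here $\sigma_t(A)$ and $\sigma(C)$ are the probabilities of no conflict in round $j$, up to $t$ and in the whole round respectively. By (6), they depend on $\Pi$ only through the blocks of $\mathscr X_j$ close to $A$ (respectively, to $A$ or $B$) and their matching edges.

Put $\tilde w_0=w_0=1$ and define recursively
$$u(C)=\tilde w_j(A)\tilde w_j(B)\sigma(C),\qquad f=[u],\qquad \tilde w_{j+1}(C)=u(C)\min\Big(1,\frac2{f(\mu_C)}\Big).$$
Put $\tilde w_{j,t}=\tilde w_j\sigma_t$. Property 1 holds by construction.

*Property 2.* Let $Z$ be the union of the balls of radius $r$ around the centroids of the affected $j$-blocks. Its volume is at most $DL$. Let $\hat w$ be the larger of the values of $\tilde w_j$ for $\Pi$ and for $\Pi\setminus Q$, so that $[\hat w]\le4$. Put
$$\chi(A)=|\Delta\tilde w_j(A)|+\hat w(A)\mathbf 1[\mu_A\in Z],\qquad g_j=[\chi]\le8.$$
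Then $|\Delta\tilde w_{j,t}|\le\chi$ and $|\Delta u(C)|\le\chi(A)\hat w(B)+\hat w(A)\chi(B)$. Since $\mu_C$ is the midpoint of $\mu_A$ and $\mu_B$, and the halves are close,
$$[|\Delta u|](y)\le2^d\!\!\int_{|x-y|\le r/2}\!\!g_j(x)\,[\hat w](2y-x)\,dx\le4D\,(g_j*\beta_{r/2})(y). \tag{11}$$
On the blocks with a given centroid, $\tilde w_{j+1}$ is the radial projection of $u$ onto the $L^1$-ball of radius 2. Radial projection is 2-Lipschitz in every normed space, so $[|\Delta\tilde w_{j+1}|]\le2[|\Delta u|]$. Hence $\|g_{j+1}\|_1\le8D\|g_j\|_1+4DL$, and so $\|g_j\|_1\le(12D)^{j+1}L$. Lemma 9 and (4) give $\mathrm E\|g_j\|_1^2\le e^{o(d)}$.

*Property 3.* It suffices to bound $\eta_j=\overline{\mathrm E}\int(w_j-\tilde w_j)$. We have $\eta_0=0$ and
$$\eta_{j+1}=\mathrm E(f(0)-2)_++\overline{\mathrm E}\int(w_{j+1}-u).$$
Since $\mathrm Ef(0)\le1$, the first term is at most $\operatorname{Var}f(0)=\sum_i\mathrm E\int_Q(\partial_if)^2$. By (10), (11) and Lemma 10, this is at most $e^{-d/100+o(d)}$.

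For the second term let $\psi=\tilde w_j/w_j$, with $0/0=1$, and $\bar\psi=1-\psi$. By (9), $\eta_j=\overline{\mathrm E}\sum_{A\in\mathscr X_j}\bar\psi(A,\Pi-A)$. Also $w_{j+1}(C)-u(C)\le w_{j+1}(C)(\bar\psi(A)+\bar\psi(B))$. So by (9) the second term is at most
$$\overline{\mathrm E}\sum_{(A,B)}\bar\psi(A,\Pi-A-B),$$
where the sum is over the ordered pairs matched in round $j$.

Multiply each summand by $1=\bar\psi(B,\Pi-B)+\psi(B,\Pi-B)$. The first part contributes at most $\eta_j$, because $B$ has only one partner. In the second part, extend the sum to all close pairs and apply (8) and (9) to $B$. This gives
$$\overline{\mathrm E}\sum_{A\in\mathscr X_j}\bar\psi(A,\Pi-A)\int_{B\text{ close to }A}\tilde w_j(B)\,dB\le2D\eta_j.$$
Thus $\eta_{j+1}\le(2D+1)\eta_j+e^{-d/100+o(d)}$, and (4) completes the proof. ◀

#### Part 3: Consequences for pairs of blocks

Fix a stage $(j,t)$ with $j<J$ and drop these indices. Let $\lambda(A)=\mathrm Ew(A)$. By (9), $\lambda(A)\,dA$ is the intensity measure of $\mathscr X$. It is invariant under all isometries. Under this measure, the center $z_A$ is therefore uniform and independent of the shape $A-z_A$, and the law of the shape is rotation invariant.

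A *test function* is an invariant function $\varphi(A,B)\in[0,1]$ of two blocks that vanishes unless they are close. Write $(\varphi u)(A)=\int\varphi(A,B)u(B)\,dB$.

▶ **Proposition 12.** *The following hold uniformly over stages and test functions.*

1. *Let $Z(\Pi)\subseteq\mathbb R^d$ move with $\Pi$ under translations. The blocks $A\in\mathscr X$ with $\mu_A\in Z(\Pi-A)$ have intensity at most $2\Pr(0\in Z(\Pi))+\mathrm{negl}$.*
2. $\overline{\mathrm E}\int w\cdot\varphi w\ \ge\ \overline{\mathrm E}\int\lambda\cdot\varphi\lambda-\mathrm{negl}$.
3. *Let $F,G$ be invariant with values in $[0,1]$, and suppose that every $B\in\mathscr X$ satisfies $F(B,\Pi)\le\sum_{A\in\mathscr X\setminus\{B\}}G(A,\Pi-B)\varphi(A,B)$. Then*
$$\overline{\mathrm E}\sum_{B\in\mathscr X}F(B,\Pi)\le\overline{\mathrm E}\sum_{A\in\mathscr X}G(A,\Pi)\,(\varphi\lambda)(A)+\mathrm{negl}.$$

**Proof.** By (9) and Lemma 11, every invariant $H$ with $0\le H\le2D$ satisfies
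$$\overline{\mathrm E}\sum_{A\in\mathscr X}H(A,\Pi-A)\le\overline{\mathrm E}\int H\tilde w+\mathrm{negl}. \tag{12}$$
This proves statement 1. We next show that
$$\overline{\mathrm E}\int\tilde w\,|\varphi\tilde w-\varphi\lambda|\quad\text{is negligible}. \tag{13}$$
For a fixed block $A$ let $X=\tilde w(A)$ and $Y=(\varphi\tilde w)(A)-\mathrm E(\varphi\tilde w)(A)$. By Lemma 11, $\varphi\lambda-\mathrm E\varphi\tilde w$ is uniformly negligible. So by Cauchy–Schwarz it suffices to bound $\overline{\mathrm E}\int XY^2\,dA$. Telescoping $\mathrm E\big((\mathrm E_iX)(\mathrm E_iY)^2\big)$ gives
$$\mathrm E(XY^2)=\sum_i\mathrm E\Big((\mathrm E_iX)(\partial_iY)^2+2(\mathrm E_{i-1}Y)(\partial_iX)(\partial_iY)\Big).$$
Put $g^{(i)}=[|\partial_i\tilde w|]$. Then $|Y|\le2D$ and $|\partial_iY|\le D(g^{(i)}*\beta_r)(\mu_A)$. Integrating over $A$ gives
$$\overline{\mathrm E}\int XY^2\,dA\le4D^2\sum_i\mathrm E\int_Q\Big((g^{(i)}*\beta_r)^2+g^{(i)}\cdot(g^{(i)}*\beta_r)\Big).$$
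Let $g=[|\Delta\tilde w|]\le4$ and $S=\mathrm E\|g*\beta_r\|_2^2$. By (10) and Cauchy–Schwarz, the right side is at most $16D^2\big(S+(S\,\mathrm E\|g\|_2^2)^{1/2}\big)$. Lemmas 10 and 11 show that $S$ is negligible and $\mathrm E\|g\|_2^2\le e^{o(d)}$. This proves (13).

Statement 2 follows from $w\ge\tilde w$, (13), $\varphi\lambda\le D$ and Lemma 11.

For statement 3, apply (12) to $H(B,\Pi)=\min\big(1,\sum_{A\in\mathscr X}G(A,\Pi)\varphi(A,B)\big)$. With (8), this gives the desired bound with $(\varphi\tilde w)(A,\Pi)$ in place of $(\varphi\lambda)(A)$.

For $A\in\mathscr X(\Pi)$ we have $w(B,\Pi)\le w(B,\Pi-A)$. Indeed, if $B\in\mathscr X(\Pi+B)$, then by (8) this family also contains $A$, and deleting $A$ preserves $B$. Hence
$$(\varphi\tilde w)(A,\Pi)-(\varphi\lambda)(A)\le H'(A,\Pi-A),\qquad\text{where } H'=\min\big(2D,(\varphi w-\varphi\lambda)_+\big).$$
By (12), the total error per unit volume is at most
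$$\overline{\mathrm E}\int\tilde w\cdot\varphi(w-\tilde w)+\overline{\mathrm E}\int\tilde w\,|\varphi\tilde w-\varphi\lambda|+\mathrm{negl}.$$
The first term is at most $2D\,\overline{\mathrm E}\int(w-\tilde w)$, and the second is (13). ◀

### 5.3 Almost All Blocks Merge as Predicted

Fix a round $j<J$. We expect a block $A$ to be matched at $h\approx1+2\rho_A$. Its *delay* at stage $(j,t)$ is $x_t(A)=t-1-2\rho_A$. Put
$$\mathscr V_t=\{A\in\mathscr X_{j,t}: x_t(A)\le\varepsilon\},\qquad \omega_t(A)=\max\big(1,e^{dx_t(A)/4}\big).$$
By the definition of adjacency, a block matched by an edge with $h\ge t$ belongs to $\mathscr V_t$. For $t\ge J$ the family $\mathscr V_t$ is empty. We first show that long delays are rare.

▶ **Lemma 13.** *The blocks left unmatched in round $j$ have intensity at most $M^4e^{-\varepsilon d/2}$. Moreover, $\overline{\mathrm E}\sum_{A\in\mathscr V_t}\omega_t(A)^2\le M^4$ for all $t$.*

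**Proof.** Split the blocks into at most $J/\xi\le M$ classes of the form $\rho\le\rho_A<\rho+\xi$, where $\rho$ is a multiple of $\xi$. Fix a class. For $0\le i\le i^*=\lfloor\varepsilon/(20\xi)\rfloor$ let $t_i=1+2\rho+20\xi i$, and let $n_i$ be the intensity of the class in $\mathscr X_{j,t_i}$. We prove $n_i\le M^{2-i}$ by induction. This is clear for $i=0$.

For $i\ge1$ put $s=1+20\xi(i-1)$. Let $\varphi(A,B)$ indicate that both blocks are in the class, that they are $\xi$-orthogonal, and that $s\le|v|^2\le s+10\xi$. By (2) and (5), such a pair has $t_{i-1}\le h(A,B)<t_i$ and is adjacent.

Such a pair has no conflict before round $j$. Indeed, Lemma 7 and $\xi$-orthogonality show that blocks $A'\subset A$ and $B'\subset B$ of an earlier round have $|z_{A'}-z_{B'}|^2\ge1+\frac29-6\xi>1+\varepsilon$, so they are not adjacent.

Now insert $A$ and $B$ into $\Pi$. Given $\Pi$, with probability $w_{j,t_i}(A)w_{j,t_i}(B)$ neither conflicts with $\Pi$ up to stage $(j,t_i)$. In that case both are built. Adding $AB$ to the matching of $\Pi$ is then stable on the edges with $h<t_i$, so they are matched to each other. Both belong to $\mathscr X_{j,t_{i-1}}$, and a block has at most one partner. Hence the Mecke equation gives $\overline{\mathrm E}\int w\cdot\varphi w\le n_{i-1}$ at stage $(j,t_i)$.

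The allowed vectors $v$ fill the volume
$$(s+10\xi)^{d/2}-s^{d/2}\ge M^{i-1}e^{-\xi d/2}(e^{4\xi d}-1)\ge4M^{i-1},$$
where we used $(s-1)^2\le\varepsilon^2\le\xi$. By (7), independently rotated blocks are $\xi$-orthogonal with probability at least $\frac12$. So Proposition 12(2) gives
$$2M^{i-1}n_i^2\le n_{i-1}+\mathrm{negl}\le2M^{3-i},$$
which completes the induction.

The unmatched blocks of the class have intensity at most $n_{i^*}\le M^3e^{-\varepsilon d/2}$. For the second claim, the class contributes at most 1 if $t<t_0$. Otherwise take the largest $i\le i^*$ with $t_i\le t$. The members of the class in $\mathscr V_t$ have $x_t\le20\xi(i+1)$, so they contribute at most $M^{i+1}n_i\le M^3$. Sum over the classes. ◀

A disturbance of a greedy matching travels along a path of increasing edges. To keep such paths short, we show that many consecutive edges rarely have nearly the same value. Let $\Gamma(t,\delta)$ be the graph on $\mathscr V_t$ that joins all pairs with $t\le h<t+\delta$.

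▶ **Lemma 14.** *For $0<\delta\le M^{-6}$ and $q\le d$, the end vertices of paths with $q$ edges in $\Gamma(t,\delta)$ have intensity at most $M^4(\delta M^5)^q+\mathrm{negl}$.*

**Proof.** We first show that any two blocks satisfy
$$\operatorname{vol}\{y:t\le h(A,B+y)<t+\delta\}\le2d\delta\,\omega_t(A)\omega_t(B). \tag{14}$$
Let $H(y)=h(A,B+y)$ have its minimum at $y_0$, and put $c=t+\delta-H(y_0)$. We may assume $c>0$. The function $H(y)-|y|^2$ is a maximum of affine functions, so $H(y)\ge H(y_0)+|y-y_0|^2$. Thus $\{H<t+\delta\}$ has volume at most $c^{d/2}$.

If $c>\delta$, shrinking this set toward $y_0$ by the factor $1-\delta/c$ moves it into $\{H<t\}$, by convexity. So the volume in (14) is at most $(d\delta/c)c^{d/2}$, and this bound is trivial if $c\le\delta$. By (2), $c\le1+\delta+(x_t(A)+x_t(B))/2$, and (14) follows.

Let $p_q=\overline{\mathrm E}\sum_B\omega_t(B)$, summed over the end vertices of paths with $q$ edges. Lemma 13 gives $p_0\le M^4$. Apply Proposition 12(3) with
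$$F(B,\Pi)=e^{-\varepsilon d/4}\omega_t(B)\,\mathbf 1[B\text{ ends a path with }q\text{ edges}],$$
$$G(A,\Pi)=\mathbf 1[A\text{ ends a path with }q-1\text{ edges}],$$
$$\varphi(A,B)=e^{-\varepsilon d/4}\omega_t(B)\,\mathbf 1[x_t(A),x_t(B)\le\varepsilon,\ t\le h(A,B)<t+\delta].$$
By (6), $\varphi$ is a test function, and the hypothesis on $F$ holds by (8). Lemma 13 and (14) give $(\varphi\lambda)(A)\le e^{-\varepsilon d/4}\,2d\delta M^4\omega_t(A)$. Hence $p_q\le\delta M^5p_{q-1}+\mathrm{negl}$, and the claim follows. ◀

From now on $\delta$ is a fixed multiple of $1/T$ in $[M^{-6}/2,M^{-6}]$.

▶ **Definition 15.** *A block of $\mathscr X_j$ is* flawed *if at least one of the following holds.*

1. *It is not in a matched regular pair.*
2. *It is one of three pairwise close blocks of $\mathscr X_j$.*
3. *It ends a path with two edges in $\Gamma(t,1/T)$ for some $t$.*
4. *It ends a path with $d$ edges in $\Gamma(t,\delta)$ for some multiple $t$ of $\delta$.*

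▶ **Lemma 16.** *The flawed blocks of $\mathscr X_j$ have intensity at most $e^{-\varepsilon d/3}$.*

**Proof.** *Type 1.* Lemma 13 handles the unmatched blocks. For the others, apply Proposition 12(3) at stage $(j,0)$ with $G=1$, where $\varphi$ indicates the adjacent pairs that are not regular. By (7), the blocks in such pairs have intensity at most
$$(1-\varepsilon)^{d/2}+(1+\varepsilon)^{d/2}\cdot6\cdot4^Je^{-2\varepsilon d}+\mathrm{negl}\le2e^{-\varepsilon d/2}.$$

*Type 2.* Call $A$ *crowded* if another centroid lies within $0.9$ of $\mu_A$, or if more than $1.05^d$ other blocks are close to $A$. By Markov's inequality and Proposition 12(1), the crowded blocks have intensity at most $2(0.9^d+D\cdot1.05^{-d})+\mathrm{negl}$, which is negligible.

Let $Z(\Pi)$ be the set of points within distance $r$ of both centroids of some close pair. Pairs with a crowded member cover a negligible fraction of space. Every other pair covers a subset of a ball of radius $\sqrt{r^2-0.45^2}\le0.9$, so together they cover a fraction at most $(1.05\cdot0.9)^d$. A block $C$ of type 2 has $\mu_C\in Z(\Pi-C)$, so these blocks have negligible intensity.

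*Types 3 and 4.* By Lemma 14, type 3 has intensity at most $JT(M^{14}T^{-2}+\mathrm{negl})\le M^{15}e^{-\varepsilon d}$. Type 4 has intensity at most $3JM^6(M^{4-d}+\mathrm{negl})$, which is negligible. Adding up and using (4) gives the claim. ◀

### 5.4 Complete Linkage Follows the Round Process

For an unflawed block $A$, let $h_A$ be the value of $h$ on its matching edge. Among unflawed blocks, the matching is also stable for the true order of the values.

▶ **Lemma 17.** *If $A,B\in\mathscr X_j$ are distinct, unflawed and not partners, then $h(A,B)>\min(h_A,h_B)$.*

**Proof.** Otherwise $h(A,B)<\min(h_A,h_B)$, so $A$ and $B$ are adjacent. By stability one of their matching edges, say $AC$, precedes $AB$. The two edges then lie in the same slot $[t,t+1/T)$, and all three blocks belong to $\mathscr V_t$. So $B$ is flawed of type 3. ◀

Couple the random instance $P$ with $\Pi$ so that one of $P$ and $\Pi\cap K$ contains the other. Let $\mathscr H_j$ be the clustering of $P$ after complete linkage has made all merges with $h\le\tau_j$. Let $\mathscr Y_j$ consist of the blocks of $\mathscr X_j$ contained in $K$, and put $e_j=|\mathscr H_j\triangle\mathscr Y_j|$. Then $\mathrm Ee_0\le\sqrt n$.

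Let $b_j$ count the blocks of $\mathscr Y_j$ that are flawed, or whose partner is flawed or not contained in $K$. In the last case the block lies within distance $J$ of the boundary of $K$. So Lemma 16 gives $\mathrm Eb_j\le3e^{-\varepsilon d/3}n$.

▶ **Lemma 18.** *For all $j<J$ we have $e_{j+1}\le M^8(e_j+b_j)$.*

**Proof.** Call a block *intact* if it and its partner are unflawed and belong to $\mathscr H_j\cap\mathscr Y_j$. At most $s=2e_j+b_j$ members of $\mathscr H_j\cup\mathscr Y_j$ are not intact. Call a cluster of $\mathscr H_{j+1}$ *spoiled* if it contains a member of $\mathscr H_j$ that is not intact. There are at most $s$ spoiled clusters. By (6) and the absence of type 2 flaws, every cluster of $\mathscr H_{j+1}$ contains at most two intact blocks.

Join two intact blocks by a red edge if they are partners, and by a blue edge if their union belongs to $\mathscr H_{j+1}$. Remove the pairs that have both colors, since their unions lie in $\mathscr H_{j+1}\cap\mathscr Y_{j+1}$. By Lemma 17, every remaining blue edge touches a red edge of smaller value.

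Consider a remaining red edge $AB$. The first merge of complete linkage that involves $A$ or $B$ has value at most $h(A,B)\le\tau_{j+1}$. If neither block ends up in a spoiled cluster, this merge is a blue edge of smaller value.

So from every remaining red edge we can follow an alternating path of decreasing values to a red edge with an end in a spoiled cluster. That end has no blue edge, so it is an end of its component. There are at most $2s$ such ends.

Suppose that $d+2$ consecutive edges of the path had values in one interval $[t,t+\delta)$, where $t$ is a multiple of $\delta$. Each of their $d+1$ inner vertices has a red edge of value at least $t$, and so lies in $\mathscr V_t$. They would form a path with $d$ edges in $\Gamma(t,\delta)$, which is a flaw of type 4. Hence the path has at most $(d+1)\cdot3JM^6\le M^7$ edges, and at most $2sM^7$ red edges remain.

A cluster in $\mathscr H_{j+1}\setminus\mathscr Y_{j+1}$ is spoiled or contains an end of a remaining red edge. A block in $\mathscr Y_{j+1}\setminus\mathscr H_{j+1}$ has halves that are not intact or that form a remaining red edge. Altogether $e_{j+1}\le2s+6sM^7$. ◀

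**Proof of Theorem 5.** By Lemma 18 and (4), the sum of all $e_j$ and $b_j$ has expectation at most $M^{9J}e^{-\varepsilon d/3}n\le e^{-\varepsilon d/4}n$. With high probability it is therefore $o(n/2^J)$. Since $|\mathscr Y_j|-b_j\le2|\mathscr Y_{j+1}|\le|\mathscr Y_j|$, it follows that
$$|\mathscr H_j|=(1+o(1))\,n/2^j\qquad\text{simultaneously for all } j\le J.$$
Let $x=\log(n/k)$. By (3) we have $\lceil x\rceil+1\le J$, and $|\mathscr H_{\lceil x\rceil+1}|<k<|\mathscr H_{\lfloor x\rfloor-1}|$. Hence
$$\tau_{\lfloor x\rfloor-1}<\operatorname{cost}(\mathscr C_k)^2\le\tau_{\lceil x\rceil+1}.$$
Both bounds are $x/2+O(1)$. Theorem 1 gives the ratio. ◀

The proof also describes the typical cluster. For $1\le j\le J$, all but a vanishing fraction of the clusters of $\mathscr H_j$ are $j$-blocks. By (2), (6) and Lemma 7, they have exactly $2^j$ points and squared diameter $(j+1)/2+o(1)$.

## A Optimal Clusterings of Random Points

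**Proof of Theorem 1.** *Upper bound.* By (3), $k\ge4n/2^J$. Draw $\lceil n/2^J\rceil\le k/2$ independent uniform centers in $K$, and let $s=4^{J/d}=1+o(1)$. Call $x\in P$ *exceptional* in either of two cases:

- No center lies within distance $s$ of $x$.
- Some center $y$ lies within distance $s$ of $x$ and of another point $x'\in P$, and the angle between $x-y$ and $x'-y$ has cosine below $-d^{-1/4}$.

A given point is exceptional with probability at most $e^{-2^J}+16^Je^{-\sqrt d/2}+\mathrm{negl}=o(2^{-J})$, where the negligible term accounts for the boundary. So with high probability there are at most $k/2$ exceptional points. Make them singletons, and assign every other point to a center within distance $s$. This gives at most $k$ clusters, each of squared diameter at most $2s^2(1+d^{-1/4})$.

*Lower bound.* Fix $\gamma\in(0,\frac12)$ and an integer $m$ with $(1-\gamma)^m\le\gamma/2$. Call a set of $m$ points *tight* if its diameter is at most $\sqrt2(1-2\gamma)$. By (2) with $A=B$, a tight set lies in a ball of radius $1-2\gamma$. So the centers of the balls of radius $1-\gamma$ that contain it fill volume at least $\gamma^d$.

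Integrating over the center shows that the expected number of tight subsets of $P$ is at most $n\gamma^{-d}(1-\gamma)^{dm}\le n2^{-d}$. A $k$-clustering of cost at most $\sqrt2(1-2\gamma)$ would yield at least $n/m-k\ge n/(2m)$ tight sets. By Markov's inequality, with high probability there is no such clustering. As $\gamma$ is arbitrary, the theorem follows. ◀

## B Existence and Sensitivity of the Round Process

By (6), the union of two adjacent blocks has diameter at most $\sqrt J$. In particular all degrees are finite.

**Existence.** We use the standard descending-chain argument [6, 14]. Suppose some family of disjoint $j$-blocks in $\Pi$ has an infinite sequence of edges in which each edge touches and precedes the previous one. Eventually all these edges lie in one slot. Repeatedly pass to the successor of the last edge that touches the current one. This gives infinitely many pairwise disjoint edges with decreasing marks.

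The pairs $(a_i,b_i)$ carrying these marks form a sequence $a_1,b_1,a_2,b_2,\dots$ of distinct points with consecutive distances at most $J$. The expected number of such sequences with $q$ pairs that start in $Q$ is at most $J^{2dq}/q!$, which tends to 0. So almost surely there is no infinite sequence. By König's lemma, the greedy rule then decides each edge after a finite recursion, and it defines the unique stable matching. Inserting or deleting finitely many points does not affect this.

**Proof of Lemma 9.** Fix an integer $m\ge d^3$, and let $W$ be the ball of radius $e^dm^3$ around the center of $Q$. Its volume is at most $e^{m/8}$. Except with probability $2e^{-3m/8}$, we have $|\Pi\cap Q|\le m$ and $|\Pi\cap W|\le N:=e^{m/2}$. Condition on such positions of the points.

*Deleting one block.* Let $\mathscr Z$ be a family of disjoint $j$-blocks in $\Pi$ and let $A\in\mathscr Z$, both chosen independently of the marks of round $j$. Compare the greedy matchings of $\mathscr Z$ and $\mathscr Z\setminus\{A\}$. An edge of their symmetric difference that does not contain $A$ touches an earlier edge of the symmetric difference. So the symmetric difference is a single alternating path that starts at $A$, with its edges in increasing order.

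We claim that, except with probability $e^{-m/3}$, every initial segment of this path inside $W$ has at most $2Tm^3$ edges. We use the degree-reduction idea of Blelloch, Fineman and Shun [3].

The edges of one round occupy at most $2T$ slots. Fix a slot and $p=2^{-i}$ with $1\le i\le3m$. Run the greedy rule on $\mathscr Z$ through all earlier slots, and through the marks at most $p$ in this slot. Let $G_p$ be the graph of the edges of this slot between blocks that are still unmatched.

A given block $B$ has degree at least $m/p$ in $G_p$ with probability at most $e^{-m}$. Indeed, if $B$ is still unmatched, the other unmatched blocks are the same as in the run on $\mathscr Z\setminus\{B\}$. That run is independent of the marks at $B$, and all edges of the slot from $B$ to these blocks must have marks above $p$.

Given the marks revealed so far, the marks in $G_p$ are independent and uniform on $(p,1]$. Consider paths in $G_p$ with $15m$ edges and increasing marks in $(p,2p]$, whose blocks lie in $W$ and have degree below $m/p$. Their expected number is at most
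$$N\,(m/p)^{15m}\,\frac{(2p)^{15m}}{(15m)!}\le Ne^{-m}.$$
Also, some edge inside $W$ has a mark at most $8^{-m}$ with probability at most $N^28^{-m}\le e^{-m}$. So, except with probability $12TmNe^{-m}+e^{-m}\le e^{-m/3}$, there is no such large degree, path or small mark inside $W$, for any slot and any $p$.

In that case, inside $W$ the alternating path cannot have $15m+2$ consecutive edges in one slot with marks in $(p,2p]$. Their inner vertices would be matched in $\mathscr Z$ by these very edges, so they would form one of the excluded paths in $G_p$. The initial segment thus has at most $2T\cdot3m(15m+1)\le2Tm^3$ edges, as claimed.

*All rounds.* Suppose that $\mathscr X_j(\Pi)$ and $\mathscr X_j(\Pi\setminus Q)$ differ in $s_j$ blocks, so that $s_0\le m$. Pass from one family to the other by $s_j$ single deletions and insertions, with the deletions first. The intermediate families consist of disjoint blocks and do not depend on the marks of round $j$. So the claim applies to every step.

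As long as its conclusion holds and the paths stay inside $W$, at most $3Tm^3s_j$ blocks are affected in round $j$. This number also bounds $s_{j+1}$, because each differing $(j+1)$-block consists of two affected blocks and each affected block lies in at most two of them. By induction, all affected blocks lie within distance $3Tm^3J^{3/2}=o(e^dm^3)$ of $Q$, so no path reaches the boundary of $W$.

The claim is used at most $Jm(3Tm^3)^J\le e^{m/20}$ times. Therefore
$$\Pr\big(L>m(3Tm^3)^J\big)\le e^{-m/4}\qquad\text{for all } m\ge d^3.$$
Summing this tail bound gives $\mathrm EL^2\le(3T)^{2J}d^{O(J)}$, which is $e^{o(d)}$ by (4). ◀
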